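# The Blow-Up Exponent of Speed-Limited Zeroth-Order Tracking in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent in $\mathbb R^n$ follows the minimiser of a translating, smooth, strongly convex cost with known optimal value. At each step it observes only the cost at its own position. The minimiser has speed at most $V$ and the agent has speed at most $(1+\varepsilon)V$, where $0<\varepsilon\le1$. For fixed $n\ge2$ and fixed condition number, we prove that the best almost-sure bound on the asymptotic tracking error has order $V\varepsilon^{-\max\{1,(n-1)/2\}}$. A deterministic policy attains this order. The lower bound holds for randomised policies, even when the cost is half the squared distance to a random walk. For the squared-distance cost, the error stays bounded as $\varepsilon\to0$ if each cost can be evaluated at both ends of the agent's step. The blow-up is therefore caused by the change of cost between evaluations.**

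***Index Terms*—Zeroth-order optimisation, lower bounds, source localisation, pursuit-evasion**

## I. Introduction

A zeroth-order method learns a descent direction by comparing function values. When a single moving sensor collects these values, each difference mixes the effect of its own motion with the change in the cost.

Shames, Selvaratnam and Manton [1] analysed this situation for the random finite-difference method of [2], and applied it to following an evading source from range measurements. With unit curvature, their bound on the expected error has order $n(V+\sqrt\delta)$, where $V$ bounds the drift and $\delta$ bounds the change in cost between evaluations. They name two extensions as future work: bounds that hold almost surely, and dynamical constraints on the agent.

This paper determines how far the two extensions can be taken together when the constraint is a speed limit close to the speed of the source. An agent that sees the source needs only an arbitrarily small speed advantage to keep an asymptotic error of order $V$. We show that an agent with one function value per step pays a power of that advantage, and we identify the power in every dimension $n\ge2$.

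*Literature Review:* Lower bounds on the tracking error of first-order methods are given in [3]. Dynamic regret under one-point and two-point feedback is studied in [4], [5]. These results concern a different oracle or a different performance measure.

The closest geometric work is that of Bopardikar, Bullo and Hespanha [6]. Their pursuer measures range both before and after the evader's move. It captures the evader in the plane if it is more than twice as fast. Bosek *et al.* [7] localise a moving point in the plane by distance queries, with no speed limit on the probe. Rote [8] shows that, at equal speeds and with bounded position errors, the worst-case distance grows like $t^{1/3}$. Klein and Suri [9] treat relative position errors and the speed advantage that they require.

Two of our tools are classical. Following the set of positions consistent with past readings is standard in search games, as in [7]. Updating an envelope of cones comes from Piyavskii [10] and Shubert [11].

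*Contributions:* For range measurements we obtain the following optimal orders, in units of $V$ and with constants depending on $n$.

| | $n=2,3$ | $n\ge4$ |
|---|---|---|
| Almost-sure asymptotic error, $0<\varepsilon\le1$ | $\varepsilon^{-1}$ | $\varepsilon^{-(n-1)/2}$ |
| Worst-case error of deterministic policies up to time $T$, with $\varepsilon=0$ and initial error at most $V$ | $T^{1/2}$ | $T^{(n-1)/(n+1)}$ |

To our knowledge these rates are new. Section II proves the upper bounds for translating strongly convex costs of unknown shape. Section III proves the lower bounds. Section IV shows that the blow-up in $\varepsilon$ disappears when the source does not move between two evaluations.

## II. Zeroth-Order Oracle with a Speed Limit

Let $n\ge2$. The agent and the source move in $\mathbb R^n$ according to
$$x_{k+1}=x_k+\xi_k,\qquad z_{k+1}=z_k+\zeta_k.$$
The *tracking error* is $e_k:=\|x_k-z_k\|$, in the Euclidean norm.

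**Assumption 1** (Bounded speeds). *For all $k$, $\|\zeta_k\|\le V$ and $\|\xi_k\|\le\rho V$, where $V>0$, $\rho=1+\varepsilon$ and $\varepsilon\ge0$.*

Paths satisfying these bounds are called *admissible*.

**Assumption 2** (Translating cost). *The cost is $f_k(x)=f(x-z_k)$, where $f$ is twice continuously differentiable, $f(0)=0$, $\nabla f(0)=0$ and $\sigma I\preceq\nabla^2f\preceq LI$ with $\sigma>0$.*

A *policy* chooses $\xi_k$ measurably from $x_0$, the values $f_0(x_0),\dots,f_k(x_k)$ and, possibly, a random seed. It knows $n,V,\varepsilon,\sigma,L$. The choice $f=\frac12\|\cdot\|^2$ is the *range cost*, for which the agent reads $e_k$.

**Remark II.1.** *The range cost is the localisation example in [1, Section III], except that we count one evaluation per step. As in that example, consecutive costs differ by an unbounded function. We therefore do not impose the uniform bound of [1, Assumption 4].*

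Define $\kappa:=L/\sigma$ and
$$\gamma:=\min\Big\{1,\frac2{n-1}\Big\},\qquad E(T,\varepsilon):=\min\big\{T^{1/(1+\gamma)},\ \varepsilon^{-1/\gamma}\big\},$$
with $0^{-1/\gamma}=\infty$. The positive constants $c,C$ may change between occurrences. They depend only on $n$ and $\kappa$ in this section, and only on $n$ afterwards. In proofs we rescale so that $V=\sigma=1$.

**Theorem 1.** *Let $0\le\varepsilon\le1$. There is a deterministic policy with the following properties under Assumptions 1 and 2.*

*(a) If $\varepsilon>0$, then $\limsup_k e_k\le CV\varepsilon^{-1/\gamma}$.*

*(b) If $e_0\le V$, then $e_k\le CV\,E(k,\varepsilon)$ for all $k\ge1$.*

*Proof.* Put $d_k=x_k-z_k$, $h_k=\sqrt{2f(d_k)}$ and $G_k=\|\nabla f(d_k)\|$. The agent observes $h_k$. Strong convexity and smoothness give
$$e_k\le h_k\le\sqrt\kappa\,e_k,\qquad h_k\le G_k\le\sqrt\kappa\,h_k.$$
The last bound, valid at every point, makes $\sqrt{2f}$ a $\sqrt\kappa$-Lipschitz function. Hence $|h_{k+1}-h_k|\le3\sqrt\kappa$.

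*Epochs.* Let $a=1/(48\kappa\sqrt n)$, and let $h$ be the current value of $h_k$. If $h<1/a$, the agent waits for one step. Otherwise it runs an epoch of $K=\lfloor ah\rfloor\ge ah/2$ steps.

During an epoch, $h/2\le h_k\le2h$. The direction $\theta_k=-\nabla f(d_k)/G_k$ therefore changes by at most $12\kappa/h$ per step, and by at most $1/(4\sqrt n)$ in total.

The agent takes steps $\xi_k=\rho u_k$ with $\|u_k\|=1$. By smoothness,
$$\begin{aligned}f(d_{k+1})-f(d_k)&\le G_k(1-\rho\,u_k^\top\theta_k)+5\kappa\\&\le-\frac{\varepsilon h}2+2\sqrt\kappa\,h\|u_k-\theta_k\|^2+5\kappa.\end{aligned}$$
After the step, the agent computes the smallest $s_k\ge0$ such that
$$f(d_{k+1})-f(d_k)\le-\frac{\varepsilon h}2+2\sqrt\kappa\,h\,s_k^2+5\kappa.\tag{1}$$
Thus $s_k\le\|u_k-\theta_k\|\le2$. A costly step excludes a large set of directions, and we choose the $u_k$ so that these exclusions accumulate.

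*Charts.* Let $B=2\sqrt n$. For each coordinate position and each sign, define a chart $\Pi$ on $[-B,B]^{n-1}$ by inserting $\pm1$ in that position and normalising. Each of these $2n$ maps is $1$-Lipschitz.

Some coordinate of $\theta_k$ keeps its sign and has modulus at least $1/(2\sqrt n)$ throughout the epoch. Call the corresponding chart *correct*. In it, $\theta_k=\Pi(y_k)$ with
$$\|y_{k+1}-y_k\|\le6n\|\theta_{k+1}-\theta_k\|\le\omega:=72n\kappa/h.$$

*The sweep.* The agent tries the charts in turn. Write $y=(p,q)$, with $p\in P=[-B,B]^{n-2}$ and $q\in[-B,B]$. For $n=2$, $P$ is a point of unit mass. On entering a chart, the agent sets $g\equiv-B$ on $P$. While $\min g\le B$, it repeats the following.

1. Choose the lexicographically first minimiser $\bar p$ of $g$, and put $\bar q=g(\bar p)$.
2. Step along $u_k=\Pi(\bar p,\bar q)$ and compute $s_k$.
3. Put $g^+(p)=\max\{g(p),\ \bar q+s_k-\|p-\bar p\|\}$, and replace $g$ by $\max\{g^+-2\omega,\ -B\}$.

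When $\min g>B$, it passes to the next chart. The sweep stops when the epoch ends. The functions $g$ and $g^+$ are always $1$-Lipschitz, with values in $[-B,B+2]$.

In the correct chart, $y_k=(p_k,q_k)$ always satisfies $q_k\ge g(p_k)$. This holds on entry. If it holds at time $k$, then $q_k\ge\bar q$, so
$$s_k\le\|u_k-\theta_k\|\le\|p_k-\bar p\|+q_k-\bar q.$$
Hence $q_k\ge g^+(p_k)$, and so $q_{k+1}\ge g^+(p_{k+1})-2\omega$, as required. The correct chart is therefore never left, and the agent does not run out of charts.

*The cost of the sweep.* If $\|p-\bar p\|\le s_k/4$, then $g(p)\le\bar q+s_k/4$ and $g^+(p)\ge\bar q+3s_k/4$. So each step increases $\int_Pg$ by at least $cs_k^{n-1}-C\omega$. This integral is bounded and there are $2n$ charts. Summing over the epoch gives
$$\sum_ks_k^{n-1}\le C(1+K\omega)\le C.$$
It follows that $\sum_ks_k^2\le CK^{1-\gamma}$, by Hölder's inequality for $n\ge3$ and by $s_k\le2$ for $n=2$. By (1), the value $h'$ at the end of the epoch satisfies
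$$h'^2\le h^2\,(1-c\varepsilon+Ch^{-\gamma}).\tag{2}$$

*Conclusion.* For $\varepsilon>0$, let $H=C\varepsilon^{-1/\gamma}\ge1/a$ with $C$ sufficiently large. An epoch starting above $H$ contracts $h$ by a fixed factor smaller than one. An epoch or waiting step starting at or below $H$ ends at or below $2H$. Hence $h_k\le4H$ eventually, and for all $k$ if $e_0\le1$. This proves (a).

For any $\varepsilon\ge0$, (2) gives $h'^{\,1+\gamma}\le h^{1+\gamma}+CK$. A waiting step increases $h^{1+\gamma}$ by at most $C$. Thus $h_k^{1+\gamma}\le C(1+k)$ when $e_0\le1$, which completes (b). □

## III. Localisation of an Evading Source: Lower Bounds

From now on the cost is the range cost, and the agent may know $z_0$. The source will maintain many positions that all explain the readings.

The exponent can be anticipated as follows. At range $r$, the source can arrange $N\lesssim r$ candidates with angular separation of order $N^{-1/(n-1)}$. Discarding them one at a time gains distance of order $N^{1-2/(n-1)}$, which is $r^{1-\gamma}$ for the best $N$. Rebuilding the candidates takes order $r$ steps and loses distance of order $\varepsilon r$. Gain and loss balance at $r\approx\varepsilon^{-1/\gamma}$.

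**Theorem 2.** *Fix $\varepsilon\ge0$, an integer $T\ge1$, and $x_0,z_0$. There is a rule assigning a reading $r_k$ to each admissible path $(x_0,\dots,x_k)$, $1\le k\le T$, with the following property. For every admissible $(x_0,\dots,x_T)$, some admissible source path from $z_0$ has $e_k=r_k$ for $1\le k\le T$, and*
$$\max_{1\le k\le T}r_k\ge cV\,E(T,\varepsilon).$$

*Proof.* A source that first moves straight away from $x_1$ and then stops achieves $r_1\ge1$. We may therefore assume that $E(T,\varepsilon)$ exceeds a large constant. In particular, $\varepsilon\le1$.

Let $S(x,r)$ be the sphere with centre $x$ and radius $r$. A *cap* of radius $s$ is the set of points of the sphere within Euclidean distance $s$ of one of its points. A point is *feasible* if it ends an admissible source path consistent with all readings so far.

At agent position $x$ and reading $r$, we retain a compact feasible set $Z\subset S(x,r)$. When the agent moves to $x'$, write $D(z)=\|z-x'\|$ and $m=\min_ZD\ge r-\rho$. We choose a reading $r'$ and project $Z$ radially from $x'$ onto $S(x',r')$. Items (i)–(iv) below refer to Lemma 6 in the appendix, which describes this operation.

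A *checkpoint* is a time at which $Z$ is a cap of radius $s$, with $0<s\le r/50$. From a checkpoint with $r\ge200$, we reach the next one in one of two ways.

*Case 1: $s<r/100$.* Report $r'=m+1\ge r-\varepsilon$. By (i) and (ii), a cap of radius
$$s'=\Big(1+\frac1{4r}\Big)s\le\frac{r'}{50}\tag{3}$$
is feasible. This is the next checkpoint.

*Case 2: $s\ge r/100$.* Write $R$ for the current reading. We run two phases, each of at most $R/100$ steps, starting inside a cap of radius $R/100$.

In both phases the reading changes by an amount in $[-\varepsilon,3]$ per step, and every retained point is within distance $1$ of a point retained one step earlier. Hence $0.98R\le r\le2R$ and $\operatorname{diam}Z\le3R/50\le r/8$ throughout, so Lemma 6 applies.

*Discarding phase.* Let $N=1$ if $n=2$, and $N=\lfloor R/100\rfloor$ otherwise. Take $Z$ to be two clusters of $N+1$ points each. Choose them so that the clusters are at least $R/100$ apart and all pairwise distances are at least $cRN^{-1/(n-1)}$. Such points are obtained by lifting two cubic grids from the tangent plane to the cap.

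In each of $N$ steps, discard a point nearest to $x'$. Then report $r'=m+1$, with $m$ computed on the remaining points, and project those points. They stay feasible by (i), and their distances do not decrease by (ii). Applying (iv) to the discarded point and each remaining point gives
$$r'\ge r-\varepsilon+cN^{-2/(n-1)}.$$
Over the phase, the last term sums to at least $c_1R^{1-\gamma}$, for a constant $c_1=c_1(n)\in(0,1]$. Each cluster has a survivor.

*Rebuilding phase.* Keep one survivor from each cluster, and regard the two as caps of radius zero. Put $\eta=10^{-7}$. In each of $\lfloor R/100\rfloor$ steps, we project both centres, keep one radius and increase the other by $\sqrt\eta/2$. The centres stay at least $R/100$ apart by (ii), so the caps stay at least $R/200$ apart.

To see that such a step is possible, apply (iv) to the minimisers of $D$ on the two caps. On one of the caps, $D\ge r-\rho+\eta$ everywhere. Report
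$$r'=\max\{r-\varepsilon,\ m+1-\eta\}\in[m+1-\eta,\ m+1].$$
By (i) and (ii), both radii can be kept. On the selected cap, $0\le r'-D\le1-\eta$. Since $(1-\eta)^2+\eta\le1$, (iii) shows that every point of the new sphere within $\sqrt\eta$ of its projection is feasible. These points include the concentric cap whose radius is larger by $\sqrt\eta/2$.

At the end, the larger radius is at least $R\sqrt\eta/800\ge10^{-7}R$. We have reached a checkpoint with
$$s'=10^{-7}R,\qquad r'\ge R+c_1R^{1-\gamma}-\varepsilon R/50.\tag{4}$$

*A potential.* At checkpoints define
$$\Phi=r^\gamma+\lambda\log s,\qquad\lambda=\gamma c_1/100.$$
Fix $H\ge200$ with $\varepsilon H^\gamma\le\lambda/10$, and consider a checkpoint with $200\le r<H$.

In Case 1, (3) shows that $\Phi$ increases by at least
$$-\varepsilon r^{\gamma-1}+\frac\lambda{5r}\ge\frac\lambda{10r}.$$
In Case 2, (4) gives $r'\ge R(1+c_1R^{-\gamma}/2)$. Since $(1+t)^\gamma\ge1+\gamma t/2$ on $[0,1]$, the term $r^\gamma$ increases by at least $\gamma c_1/4=25\lambda$. Meanwhile $\log s$ decreases by at most $\log(10^7/50)<13$. So $\Phi$ increases by at least $\lambda$ in at most $R/50$ steps.

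In both cases $\Phi$ gains at least $\lambda/(10H)$ per elapsed step. Also, at every checkpoint,
$$\Phi\le r^\gamma+\lambda\log r\le2r^\gamma.\tag{5}$$

Suppose that we start with $s=1$ and $r\ge r_*:=200\cdot2^{1/\gamma}$. By (5) and the increase of $\Phi$, each later checkpoint has $r\ge200$, so the construction continues. By (5) again, checkpoints can keep $r<H$ for at most $20H^{1+\gamma}/\lambda$ steps. A reading of at least $H$ therefore occurs within $21H^{1+\gamma}/\lambda$ steps. From then on, we keep one feasible point stationary and report its range.

*Starting the construction.* Multiply all lengths by $\ell=\lceil r_*\rceil+1$, so that the source can move $\ell$ per step. At the first step report $\|x_1-z_0\|+\ell-1\ge r_*$. Moving $z_0$ a distance $\ell-1$ away from $x_1$ gives a point of this sphere, and the cap of radius $1$ around it is feasible.

Divide every later move of the agent into $\ell$ equal substeps. The speeds per substep are $\rho$ and $1$. Run the construction on the substeps, disclosing readings only at the ends of full steps.

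In the original units, a disclosed reading of at least $H/\ell-2$ occurs by time $2+21H^{1+\gamma}/\lambda$. Taking $H=cE(T,\varepsilon)$ with $c$ sufficiently small completes the proof. □

**Corollary 3.** *For the range cost, $0\le\varepsilon\le1$, $e_0\le V$ and $T\ge1$,*
$$cV\,E(T,\varepsilon)\le\inf\ \sup\ \max_{k\le T}e_k\le CV\,E(T,\varepsilon),$$
*where the infimum is over deterministic policies and the supremum is over admissible source paths.*

*Proof.* The upper bound is Theorem 1(b). For the lower bound, run the policy on the readings of Theorem 2. The source path supplied by that theorem reproduces the run. □

Randomisation does not improve the almost-sure asymptotic error, because a source that ignores the agent imitates the evader infinitely often.

**Theorem 4.** *Let $0<\varepsilon\le1$ and take the range cost. Let the $\zeta_k$ be independent, uniform in the ball of radius $V$, and independent of the agent's seed. Then every policy satisfies*
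$$\limsup_{k\to\infty}e_k\ge cV\varepsilon^{-\max\{1,(n-1)/2\}}\qquad\text{almost surely.}$$

*Proof.* Put $w=(1+\varepsilon)/(1+2\varepsilon)\ge2/3$ and $\tau=(1-w)/4>0$. Apply Theorem 2 with source speed $w$ and advantage $2\varepsilon$, so that the agent's speed is $1+\varepsilon$. For a sufficiently large $T=T(n,\varepsilon)$, it gives a rule that reaches a level $R=c\varepsilon^{-1/\gamma}$ from any initial positions.

Fix a deterministic policy and $x_0,z_0$. We bound the probability of $\max_{1\le k\le T}e_k\ge R$ from below, uniformly in these choices.

Round each move of the agent measurably to a fixed finite $\tau$-net inside the ball of radius $\rho$. Let $\tilde x_k$ be the path from $x_0$ with the rounded moves, and let $r_k$ be the rule's readings on that path. These are measurable functions of the actual path. Translating the rule's source path by $x_k-\tilde x_k$ gives a path from $z_0$ with speed at most $1-3\tau$ and range $r_k$ from $x_k$.

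Both $x_k$ and $r_k$ are functions of $e_1,\dots,e_{k-1}$. By Fubini's theorem, the set
$$A=\{(e_1,\dots,e_T):\ r_k+\tau/2\le e_k\le r_k+\tau\ \text{ for all }k\}$$
has Lebesgue measure $(\tau/2)^T$. Every sequence in $A$ reaches $R$. For each such sequence, radial adjustments of size at most $\tau$ give a path $z_k^\circ\in S(x_k,e_k)$ from $z_0$ with speed at most $1-\tau$.

Use polar coordinates about $x_1,\dots,x_T$ in turn. Under the random walk, $(e_1,\dots,e_T)$ has density
$$v_n^{-T}\int_{S(x_1,e_1)}\!\cdots\!\int_{S(x_T,e_T)}\prod_{k=1}^T\mathbf 1\{\|z_k-z_{k-1}\|\le1\}\,dS(z_T)\cdots dS(z_1),$$
where $v_n$ is the volume of the unit ball and $dS$ is surface measure.

On $A$, the integrand equals one whenever every $z_k$ is within $\tau/2$ of $z_k^\circ$. Each of these caps has area at least $c\tau^{n-1}$, because $e_k\ge\tau/2$. Hence $A$ has probability at least $p:=(c\tau^n)^T>0$.

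Now divide time into blocks of length $T$. Conditionally on the seed and the past, each block contains an error of at least $R$ with probability at least $p$. Any $j$ consecutive blocks all fail to do so with probability at most $(1-p)^j$. Almost surely, infinitely many blocks succeed. □

**Remark III.1.** *By Fubini's theorem, each randomised policy also has a fixed source path on which this lower bound holds almost surely. The excursions may be very rare, so Theorem 4 gives no comparable lower bound on $\mathbb E[e_k]$.*

## IV. Two Evaluations of the Same Cost

Suppose now that the agent observes both $f_k(x_k)$ and $f_k(x_{k+1})$. This is the measurement pattern of [6], and a speed-limited version of the simultaneous evaluations in [1, Remark II.2]. The next result bounds the distance for every positive speed advantage. It does not assert capture.

**Theorem 5.** *For the range cost with this oracle and $0<\varepsilon\le1$, there is a deterministic policy with $\limsup_ke_k\le CV$ on every admissible source path. The constant $C$ depends only on $n$.*

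*Proof.* Let $\theta_k=(z_k-x_k)/e_k$. For a step $\rho u_k$ with $\|u_k\|=1$, put
$$\phi_k=\|u_k-\theta_k\|,\qquad D_k=\|z_k-x_{k+1}\|,\qquad\mu_k=1-(e_{k+1}-D_k)\ge0.$$
Since $D_k^2=(e_k-\rho)^2+\rho e_k\phi_k^2$, the agent observes $\phi_k$. For $e_k\ge8$,
$$e_{k+1}\le e_k-\varepsilon+2\phi_k^2-\mu_k,\qquad\|\theta_{k+1}-\theta_k\|\le\frac{6(\phi_k+\sqrt{\mu_k})}{e_k}.\tag{6}$$
The first inequality follows from the formula for $D_k$. For the second, let $\theta'=(z_k-x_{k+1})/D_k$. The relation
$$D_k\theta'=(e_k-\rho)\theta_k+\rho(\theta_k-u_k)$$
gives $\|\theta'-\theta_k\|\le6\phi_k/e_k$. The relation
$$1\ge\|\zeta_k\|^2=(1-\mu_k)^2+e_{k+1}D_k\|\theta_{k+1}-\theta'\|^2$$
gives $\|\theta_{k+1}-\theta'\|\le3\sqrt{\mu_k}/e_k$.

Let $N=17^n+1$, and let $\bar r=\bar r(n)$ be sufficiently large. The agent stores a unit heading $u$, initially arbitrary. If the current range $r$ is below $\bar r$, it waits for one step. Otherwise it runs a round of $N$ steps.

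The first step is along $u$. It reveals $\phi=\|u-\theta\|$, where $\theta$ is the source direction at the start of the round. The other steps run through a $\phi/8$-net of the cap of radius $\phi$ about $u$ on the unit sphere, with repetitions if needed. A net of at most $17^n$ points exists by the volume bound. The direction with the smallest observed $\phi_k$ becomes the next heading.

Let $M=\sum\mu_k$ over the round. Let $W=\max\|\theta_k-\theta\|$ over the round, including its end. Then $\phi_k\le2\phi+W$ and $e_k\ge r/2$, so (6) gives
$$W\le\frac{12}r\Big(N(2\phi+W)+\sqrt{NM}\Big).$$
For $\bar r$ large, this implies $260NW^2\le\phi^2+M$.

The next heading error $\phi'$ and range $r'$ satisfy
$$\phi'\le\phi/8+2W,\qquad r'\le r-N\varepsilon+16N\phi^2+4NW^2-M.$$
Hence $\Psi=r+32N\phi^2$ changes in a round by at most
$$-N\varepsilon-15N\phi^2-M+260NW^2\le-N\varepsilon.$$
Since $\Psi\ge0$, the agent eventually waits. Every later run of consecutive rounds starts with $\Psi\le\bar r+1+128N$. From then on, $e_k\le\bar r+1+131N$. □

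## V. Conclusion

For translating strongly convex costs with known optimal value, in fixed dimension and at fixed condition number, the optimal almost-sure tracking error has order $V\varepsilon^{-\max\{1,(n-1)/2\}}$ for $0<\varepsilon\le1$. For the range cost, a second evaluation of the same function reduces it to $O(V)$. Near the critical speed, the change of cost between evaluations studied in [1] thus decides whether the error stays bounded as the speed advantage vanishes.

We have not optimised the dependence on $n$ or $\kappa$. The results also leave open the cases of an unknown optimal value and of limits on acceleration.

## References

[1] I. Shames, D. Selvaratnam, and J. H. Manton, "Online optimisation using zeroth order oracles," *IEEE Control Systems Letters*, 2020.

[2] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Foundations of Computational Mathematics*, vol. 17, no. 2, pp. 527–566, 2017.

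[3] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[4] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan, "Non-stationary bandit convex optimization: A comprehensive study," arXiv:2506.02980, 2025.

[5] C. He, B. Jiang, and S. Zhang, "Non-stationary bandit convex optimization: An optimal algorithm with two-point feedback," arXiv:2508.04654, 2025.

[6] S. D. Bopardikar, F. Bullo, and J. P. Hespanha, "A pursuit game with range-only measurements," in *IEEE Conference on Decision and Control*, 2008.

[7] B. Bosek, P. Gordinowicz, J. Grytczuk, N. Nisse, J. Sokół, and M. Śleszyńska-Nowak, "Localization game on geometric and planar graphs," arXiv:1709.05904, 2017.

[8] G. Rote, "Pursuit-evasion with imprecise target location," in *ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[9] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573, 2013.

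[10] S. A. Piyavskii, "An algorithm for finding the absolute extremum of a function," *USSR Computational Mathematics and Mathematical Physics*, vol. 12, no. 4, 1972.

[11] B. O. Shubert, "A sequential method seeking the global maximum of a function," *SIAM Journal on Numerical Analysis*, vol. 9, no. 3, 1972.

## Appendix

**Lemma 6.** *Let $r\ge100$ and $1\le\rho\le2$. Let $Z\subset S(x,r)$ be nonempty and compact, with diameter at most $r/8$. For $x'=x+\xi$ with $\|\xi\|\le\rho$, put $D(z)=\|z-x'\|$ and $m=\min_ZD$. Choose $r'\in[m+7/8,\ m+1]$ and define $\pi(z)=x'+r'(z-x')/D(z)$. Then, for $z,z_1,z_2\in Z$:*

*(i) $1/2\le r'-D(z)\le1$. In particular, $\|\pi(z)-z\|\le1$.*

*(ii) $\|\pi(z_1)-\pi(z_2)\|\ge(1+\frac1{4r})\|z_1-z_2\|$. If $Z$ contains the cap of radius $s$ about $z$, then the image of that cap contains the cap of radius $(1+\frac1{4r})s$ about $\pi(z)$.*

*(iii) $\|y-z\|^2\le(r'-D(z))^2+\|y-\pi(z)\|^2$ for all $y\in S(x',r')$.*

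*(iv) $\max\{D(z_1),D(z_2)\}\ge r-\rho+\|z_1-z_2\|^2/(8r^2)$.*

*Proof.* Write $D_i=D(z_i)$ and $t=\|z_1-z_2\|$. We have $|D-r|\le2$ and $D(z)^2=r^2-2\xi^\top(z-x)+\|\xi\|^2$. Therefore
$$|D_1-D_2|\le\frac{2t}{r-2}\le\frac{3t}r\le\frac38,$$
which gives (i).

For unit vectors $u,v$, we have $\|au-bv\|^2=(a-b)^2+ab\|u-v\|^2$. Applied about $x'$, this gives (iii), since $D(z)\le r'$. It also gives
$$\begin{aligned}\|\pi(z_1)-\pi(z_2)\|^2&=\frac{r'^2}{D_1D_2}\big(t^2-(D_1-D_2)^2\big)\\&\ge\Big(1+\frac1{2r+4}\Big)^2\Big(1-\frac9{r^2}\Big)t^2\ge\Big(1+\frac1{4r}\Big)^2t^2.\end{aligned}$$

The assertion about caps is trivial for $s=0$. For $s>0$, note that $\pi$ is a homeomorphism between the two spheres, because $x'$ lies inside $S(x,r)$. By the last inequality, the boundary of the image of the cap avoids the open cap of radius $(1+\frac1{4r})s$ about $\pi(z)$. This open cap is connected and meets the image, so it lies in the image. Taking closures proves (ii).

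Finally, let $\theta_i=(z_i-x)/r$. Then $D_i\ge r-\xi^\top\theta_i$, and averaging over $i$ gives
$$\max_iD_i\ge r-\frac\rho2\|\theta_1+\theta_2\|=r-\rho\sqrt{1-\frac{t^2}{4r^2}}\ge r-\rho+\frac{t^2}{8r^2}.$$
This is (iv). □
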